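# Sharp Bounds on Conditional Counterfactual Causal Effects for Ordinal Outcomes: Worst-Case Sample and Computational Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional counterfactual causal effect (CCCE) attributes an individual's outcome to a set of causes. Under no confounding and monotonicity, it is identified when all variables are binary and the observed causes lie between the two intervention levels. We keep these two assumptions, take the individual's complete record as evidence, and determine the cost of dropping either restriction. For finite ordinal variables, we first express the sharp bounds on a counterfactual mean through shortest paths in the tables of conditional probabilities. Our main result concerns $p$ binary causes and a three-level outcome. In the worst case, estimating the sharp bounds on CCCE to accuracy $\epsilon\le1/4$ requires $\Omega(8^p/(p^8\epsilon^2))$ i.i.d. observations, whatever the distribution of the causes. Conversely, $O(p8^p/\epsilon^2)$ observations suffice when the causes are uniform, the intervened cause affects no other cause, and the observed outcome is the top level and has conditional probability at least $1/2$. Up to logarithmic factors, the cost is thus the cube of the table size, whereas a linear number of observations suffices for a binary outcome. We also prove that deciding point identification is PSPACE-complete for logistic models with three-way interactions. Both lower bounds hold as well for a binary outcome when one cause is exchanged for another.

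## 1 INTRODUCTION

Attribution questions often have more than two possible outcomes. A user who saw an advertisement may buy nothing, a basic product or a premium product, and the advertiser wants to know how much of a premium purchase was due to the advertisement. Other questions concern a substitution: would a user who bought after a television advertisement still have bought after a print advertisement instead?

For one binary cause and a binary outcome, monotonicity and no confounding identify the probabilities of causation [Tian and Pearl, 2000]. Lu et al. [2023] extended this result to several causes that affect one another. Zhao et al. [2023] introduced CCCE, which treats a set of causes jointly, and identified it under the same kind of assumptions. Their formulas cover neither question above, and they proposed discrete variables as future work. Point identification is known to fail in both cases [Darroch and Borkent, 1994, Zhang et al., 2024]. The most that an extension can deliver is therefore the sharp bounds. Zhou and Sun [2026] characterized such bounds by an optimization over distributions of response functions, and showed that they can be estimated at rate $n^{-1/2}$ when the state spaces are fixed.

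In this paper, we ask what the sharp bounds cost as the number $p$ of causes grows. Suppose that the causes are binary and uniformly distributed. Then every conditional probability of a three-level outcome can be learned to accuracy $\epsilon$ from $O(p2^p/\epsilon^2)$ observations. We show that the sharp bounds for a single individual and a single cause can require $8^{p-o(p)}/\epsilon^2$ observations, and that the base $8$ is exact for the problems of Section 3. With fewer observations, any uniformly valid confidence interval is wide at some distribution where CCCE is in fact point identified. Knowing the distribution does not remove the difficulty: for logistic models with three-way interactions, the bounds are PSPACE-hard to approximate.

Both results come from one structural fact. Monotonicity in all causes links the individual's potential outcomes to those at other configurations of the causes, and the sharp bound is the cost of the cheapest chain of such links. This chain can pass through a $1/\mathrm{poly}(p)$ fraction of all configurations.

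Section 2 fixes notation and reviews earlier results. Section 3 defines two attribution problems and a distance. Section 4 derives the sharp bounds. Section 5 proves the lower bounds and the matching upper bound, and Section 6 concludes.

## 2 PRELIMINARY

### 2.1 NOTATION

Let $\mathbf V=(V_1,V_2,\dots)$ list the causes $\mathbf X$ and the outcome $Y$ in a causal order, with $V_j\in\{0,\dots,m_j\}$. We write $V_j=F_j(\mathrm{PA}_j)$, where the *mechanism* $F_j$ is a random function that absorbs the noise. The parents $\mathrm{PA}_j$ are given by a known graph, or are all predecessors if only the order is known. Subscripts denote potential outcomes. We write $\preceq$ for the coordinatewise order, $|u|$ for the number of ones in a binary vector, $\oplus$ for addition modulo 2, and $x_+=\max\{x,0\}$.

For a mechanism $F$ with values in $\{0,\dots,m\}$, a *cell* is a pair $(\mathbf u,t)$ of a parent configuration and a level $t\in\{0,\dots,m+1\}$. Cells are ordered by
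$$(\mathbf u,t)\preceq(\mathbf u',t')\quad\text{if}\quad \mathbf u\preceq\mathbf u'\text{ and }t\ge t'.$$
The *kernel* of $F$ is $q(\mathbf u,t)=\mathrm P(F(\mathbf u)\ge t)$. It equals 1 on the row $t=0$ and 0 on the row $t=m+1$.

Two cells, or two points of a cube, are *adjacent* if they differ by one in exactly one coordinate. Adjacent points are comparable. Two sets are adjacent if they contain adjacent points. A path or cycle is *chordless* if its vertices are distinct and only consecutive ones are adjacent.

### 2.2 RELATED ATTRIBUTION RESULTS

For evidence $\mathbf W=\mathbf w$ and levels $\mathbf x^1_{\mathbf S}\succeq\mathbf x^0_{\mathbf S}$, Zhao et al. [2023] defined
$$\mathrm{CCCE}(\mathbf X_{\mathbf S}\Rightarrow Y\mid\mathbf W=\mathbf w)=\mathrm E\big(Y_{\mathbf x^1_{\mathbf S}}-Y_{\mathbf x^0_{\mathbf S}}\mid\mathbf W=\mathbf w\big).$$
Their identification formulas apply to binary variables when the observed value satisfies $\mathbf x^1_{\mathbf S}\succeq\mathbf x_{\mathbf S}\succeq\mathbf x^0_{\mathbf S}$. In particular, if $\mathbf X=(X_1,\mathbf C)$ and $X_1$ does not affect $\mathbf C$, their Theorem 2 gives
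$$\mathrm{CCCE}(X_1\Rightarrow Y\mid \mathbf X=(1,\mathbf c),Y=1)=1-\frac{\mathrm P(Y=1\mid\mathbf X=(0,\mathbf c))}{\mathrm P(Y=1\mid\mathbf X=(1,\mathbf c))}.\tag{1}$$
This involves only two probabilities. With uniform causes and a denominator of at least $1/2$, it can be estimated to accuracy $\epsilon$ from $O(2^p/\epsilon^2)$ observations. Maiti et al. [2025] gave an algorithm that uses monotonicity to identify further counterfactual queries.

Several sharp bounds under monotonicity are known. Darroch and Borkent [1994] treated two binary causes and a binary outcome, and Luo et al. [2026] applied their bounds to apportion responsibility. Zhang et al. [2024] treated one binary cause and an ordinal outcome, with closed forms for some events and a linear program for the others. Hashimoto et al. [2026] allowed a discrete treatment and named general graphs as a future direction.

The closest work is Zhou and Sun [2026]. They showed that mechanisms remain independent given a complete record, and that locally feasible posterior distributions are jointly attainable. We use both ideas in Section 4. For restricted mechanisms, their Theorem 3 optimizes over polytopes induced by distributions on all admissible response functions. For monotone mechanisms and monotone scores, we solve that optimization explicitly. Their estimation theory fixes the state spaces, while ours determines the dependence on their size.

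## 3 DEFINITION OF THE ATTRIBUTION PROBLEMS

The two questions of Section 1 can be described by the same object. A *risk table* is a nondecreasing function $g:\{0,1\}^{r+2}\to(0,1)$. Given a record $\mathbf c\in\{0,1\}^r$, put
$$\mathbf a=(1,0,\mathbf c),\qquad\mathbf b=(0,1,\mathbf c).$$

**Definition 1** (Two attribution problems). *In both problems there are $p$ binary causes, and the intervened causes do not affect the remaining causes $\mathbf C\in\{0,1\}^r$.*

*(a) In the* ternary problem, *$\mathbf X=(X_1,\mathbf C)$, $Y\in\{0,1,2\}$, and*
$$\mathrm P(Y\ge1\mid x_1,\mathbf c')=g(x_1,1,\mathbf c'),\qquad \mathrm P(Y=2\mid x_1,\mathbf c')=g(x_1,0,\mathbf c').$$
*The target is $\tau=\mathrm{CCCE}(X_1\Rightarrow Y\mid\mathbf X=(1,\mathbf c),Y=2)$, with levels $1$ and $0$.*

*(b) In the* swap problem, *$\mathbf X=(X_1,X_2,\mathbf C)$, $Y\in\{0,1\}$, and $\mathrm P(Y=1\mid\mathbf x)=g(\mathbf x)$. The target is $\tau=\mathrm{CCCE}((X_1,X_2)\Rightarrow Y\mid\mathbf X=\mathbf a,Y=1)$, with levels $(1,1)$ and $(0,1)$.*

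The ternary problem is (1) with one more outcome level. The swap problem stays within the binary definition of CCCE, but the observed value $(1,0)$ is not comparable with the level $(0,1)$.

**Definition 2** (Ascent distance). *Let $q$ be a real function on the cells or on a cube. The* ascent *of a path $z_0,\dots,z_k$ is $\sum_i(q(z_i)-q(z_{i-1}))_+$. The* ascent distance *$d_q(z,z')$ is the least ascent of a path from $z$ to $z'$.*

The minimum is attained by a path without repeated points. The distance is nonnegative, satisfies the triangle inequality, and obeys $d_q(z,z')\ge q(z')-q(z)$. It need not be symmetric.

## 4 SHARP BOUNDS FOR THE CONDITIONAL COUNTERFACTUAL CAUSAL EFFECT

### 4.1 ASSUMPTIONS

**Assumption 1** (No confounding). *The mechanisms $F_j$ are mutually independent.*

**Assumption 2** (Monotonicity). *Each $F_j$ is almost surely nondecreasing in all its arguments.*

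For binary variables, this is the monotone model with independent noises used by Zhao et al. [2023]. Both assumptions are in force throughout. We also suppose that every parent configuration has positive probability, so that the observed distribution determines all kernels. The *identified set* of a quantity is the set of its values over all models that have these kernels and satisfy both assumptions.

### 4.2 BOUNDS FOR ONE MECHANISM

Consider one mechanism $F$ with kernel $q$, which is nondecreasing by Assumption 2. Suppose that we observe $F(\mathbf u^*)=v$. Put
$$z^+=(\mathbf u^*,v),\qquad z^-=(\mathbf u^*,v+1),\qquad\pi=q(z^+)-q(z^-)>0.$$
Call $\rho$ *feasible* if $\rho(\mathbf u,t)=\mathrm P(F(\mathbf u)\ge t\mid F(\mathbf u^*)=v)$ for some monotone mechanism with kernel $q$.

**Lemma 1.** *A function $\rho$ on the cells is feasible if and only if*

*(i) $\rho=1$ at $z^+$ and on the row $t=0$, and $\rho=0$ at $z^-$ and on the row $t=m+1$;*

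*(ii) both $\rho$ and $q-\pi\rho$ are nondecreasing.*

*Proof.* Necessity follows from the monotonicity of $F$ and the identity
$$(q-\pi\rho)(\mathbf u,t)=\mathrm P(F(\mathbf u)\ge t,\ F(\mathbf u^*)\ne v).$$

For sufficiency, let $U$ be uniform on $(0,1]$. Any nondecreasing $\rho$ that equals 1 on the row $t=0$ and 0 on the row $t=m+1$ is the kernel of the monotone quantile mechanism
$$F^\rho(\mathbf u)=\max\{t:\rho(\mathbf u,t)\ge U\}.\tag{2}$$
By (i), $F^\rho(\mathbf u^*)=v$ almost surely.

If $\pi<1$, then (2) also applies to $\rho'=(q-\pi\rho)/(1-\pi)$. Since $\rho'(z^+)=\rho'(z^-)$, we have $F^{\rho'}(\mathbf u^*)\ne v$ almost surely. Use $F^\rho$ with probability $\pi$ and $F^{\rho'}$ otherwise. The resulting mechanism has kernel $q$ and conditional kernel $\rho$.

If $\pi=1$, then $q-\rho$ is nondecreasing and vanishes on both boundary rows. Hence $\rho=q$, and $F^\rho$ suffices. □

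Condition (ii) is a system of difference constraints, and such systems are classically solved by shortest paths [Cormen et al., 2009, Section 24.4].

**Lemma 2.** *The functions*
$$\rho^-(z)=\Big(1-\frac{d_q(z,z^+)}{\pi}\Big)_+,\qquad\rho^+(z)=\min\Big\{1,\frac{d_q(z^-,z)}{\pi}\Big\}$$
*are feasible, and every feasible $\rho$ satisfies $\rho^-\le\rho\le\rho^+$.*

*Proof.* Condition (ii) says that $\pi(\rho(z')-\rho(z))\le(q(z')-q(z))_+$ for every ordered pair of adjacent cells. Summing along paths shows that this is equivalent to
$$\pi(\rho(z')-\rho(z))\le d_q(z,z')\quad\text{for all }z,z'.\tag{3}$$
Taking $z'=z^+$ or $z=z^-$, and using $0\le\rho\le1$, gives the two bounds.

By the triangle inequality, $1-d_q(\cdot,z^+)/\pi$ and $d_q(z^-,\cdot)/\pi$ satisfy (3). Truncation preserves (3) because $d_q\ge0$. It remains to check (i).

If $z$ is $z^+$ or lies in the row $t=0$, then $d_q(z,z^+)=0$, since one can move along that row and then increase $t$. Also $d_q(z^-,z)\ge q(z)-q(z^-)\ge\pi$. Thus $\rho^\pm(z)=1$. Likewise, if $z$ is $z^-$ or lies in the row $t=m+1$, then $d_q(z^-,z)=0$ and $d_q(z,z^+)\ge\pi$. Thus $\rho^\pm(z)=0$. □

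### 4.3 A GENERAL RESULT FOR COMPLETE RECORDS

Fix a record $\mathbf v$ of positive probability, and let $\rho_j^\pm$ be the kernels of Lemma 2 for $F_j$. For an intervention $\mathbf X_{\mathbf S}=\mathbf x^0_{\mathbf S}$, generate $\mathbf V^-$ in causal order, setting the intervened variables to $\mathbf x^0_{\mathbf S}$ and drawing every other variable from $\rho_j^-$ given its parents. Generate $\mathbf V^+$ in the same way from the $\rho_j^+$.

**Theorem 1.** *Under Assumptions 1 and 2, for every nondecreasing function $\phi$, the identified set of $\mathrm E(\phi(\mathbf V_{\mathbf x^0_{\mathbf S}})\mid\mathbf V=\mathbf v)$ is*
$$[\mathrm E\phi(\mathbf V^-),\ \mathrm E\phi(\mathbf V^+)].$$
*The same two models attain the endpoints for all interventions and all such $\phi$.*

*Proof.* The event $\mathbf V=\mathbf v$ is the intersection of the events $F_j(\mathrm{pa}_j)=v_j$. Given this event, the mechanisms are therefore independent, and their kernels $\rho_j$ can be any feasible ones. The counterfactual parents of $V_j$ depend only on earlier mechanisms. So the conditional law of $\mathbf V_{\mathbf x^0_{\mathbf S}}$ is that of a vector $\mathbf V'$ generated in causal order from the $\rho_j$.

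Generate $\mathbf V^-$, $\mathbf V'$ and $\mathbf V^+$ by (2), sharing one uniform variable for each $j$. Since $\rho_j^-\le\rho_j\le\rho_j^+$ and all three are nondecreasing, induction on $j$ gives $\mathbf V^-\preceq\mathbf V'\preceq\mathbf V^+$. This proves the bounds.

By Lemma 1, the kernels $(1-\theta)\rho_j^-+\theta\rho_j^+$ are feasible for $\theta\in[0,1]$. They attain the endpoints and, by continuity, every value in between. □

Theorem 1 gives the sharp bounds on CCCE whenever one intervention level is the observed one. It also solves both problems of Definition 1.

**Corollary 1.** *Let*
$$D=\min\{g(\mathbf a),\ 1-g(\mathbf b),\ d_g(\mathbf b,\mathbf a)\},\qquad I(g)=\Big[\Big(1-\frac{g(\mathbf b)}{g(\mathbf a)}\Big)_+,\ \frac{D}{g(\mathbf a)}\Big].\tag{4}$$
*The identified set of $\tau$ is $I(g)$ in the swap problem, and is $I(g)$ shifted by $1-g(0,0,\mathbf c)/g(\mathbf a)$ in the ternary problem. It is a single point if and only if $g$ is nondecreasing or nonincreasing along some path from $\mathbf b$ to $\mathbf a$.*

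*Proof.* In both problems, the cells of the outcome mechanism with $1\le t\le m$ form a copy of $\{0,1\}^{r+2}$ on which $q=g$. In the ternary problem, $((x_1,\mathbf c'),t)$ corresponds to $(x_1,2-t,\mathbf c')$. We have $z^+=\mathbf a$ and $\pi=g(\mathbf a)$. The cell $z^-$ lies in the row where $q=0$, so $d_q(z^-,\mathbf b)=g(\mathbf b)$.

A path from $\mathbf b$ to $\mathbf a$ that leaves the cube visits a boundary row. Its ascent is at least $g(\mathbf a)$ if $q=0$ on that row, and at least $1-g(\mathbf b)$ if $q=1$. Going straight to the row, along it and straight to $\mathbf a$ attains these values. Hence $d_q(\mathbf b,\mathbf a)=D$. By Lemmas 1 and 2, $1-\rho(\mathbf b)$ ranges over $I(g)$.

In the swap problem, monotonicity gives $\tau=1-\rho(\mathbf b)$. In the ternary problem, $\tau=2-\rho(\mathbf b)-\rho(0,0,\mathbf c)$. Here $\rho(0,0,\mathbf c)=g(0,0,\mathbf c)/g(\mathbf a)$, because $Y_{0,\mathbf c}=2$ implies $Y_{1,\mathbf c}=2$.

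Finally, since $0<g<1$, the interval is a point exactly when $d_g(\mathbf b,\mathbf a)=(g(\mathbf a)-g(\mathbf b))_+$. On every path, ascent minus descent equals $g(\mathbf a)-g(\mathbf b)$. So this equality holds exactly when some path has no ascent or no descent. □

For $r=0$, (4) agrees with the bounds of Darroch and Borkent [1994] and of Zhang et al. [2024]. For $r\ge1$, strata other than the individual's own can matter.

For example, take $r=1$ and $\mathbf c=0$. Let $g(1,1,\cdot)=0.9$ and $g(0,0,0)=0.1$, and let all other entries be $0.5$. In the swap problem, the individual's stratum alone gives $[0,0.8]$. But $g$ is constant on the path $010,011,001,101,100$, so in fact $\tau=0$.

## 5 LOWER BOUNDS

All our examples have $g(\mathbf a)=g(\mathbf b)=1/2$, so that $I(g)=[0,2D]$. In Section 5.1 we build tables in which every cheap path from $\mathbf b$ to $\mathbf a$ has about $2^p/p^2$ stages, and its cost depends only on parities of tiny differences in risk. Section 5.2 shows that these parities are hard to observe. Section 5.3 treats computation.

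### 5.1 CONSTRUCTION OF THE RISK TABLES

We use the snake-in-the-box theorem: there is an absolute constant $K>0$ such that, for every $k\ge2$, the cube $\{0,1\}^k$ contains a chordless cycle of length at least $K2^k$ [Evdokimov, 1969, Abbott and Katchalski, 1988]. Distant points of such a cycle may still be comparable, which would conflict with monotonicity. The next lemma removes these comparisons using only $O(\log k)$ further coordinates.

**Lemma 3.** *For all sufficiently large $s$, there are an integer $N=\Omega(2^s/s^2)$ and a partition of $\{0,1\}^s$ into sets $H^-,H^+,U_0,\dots,U_N,L_1,\dots,L_N$ such that:*

*(a) if $z\preceq z'$ lie in different parts, then $z\in H^-$, or $z'\in H^+$, or $z\in L_j$ and $z'\in U_{j-1}\cup U_j$ for some $j$;*

*(b) every $U_j$ and $L_j$ is nonempty and connected, and $L_j$ is adjacent to both $U_{j-1}$ and $U_j$.*

*Proof.* Put $h=\lceil\log_2(s+3)\rceil$ and $k=s-2h$. Write $z=(u,w)$ with $u\in\{0,1\}^k$ and $w\in\{0,1\}^{2h}$.

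*A monotone counter.* Take a path $\gamma_0,\dots,\gamma_{k+2}$ of distinct points in $\{0,1\}^h$, for instance from a Gray code. Let $w_i=(\gamma_i,\mathbf 1-\gamma_i)$, and let $w_i'$ be the coordinatewise minimum of $w_i$ and $w_{i+1}$. Then $|w_i|=h$ and $|w_i'|=h-1$. The only points $w_j$ above $w_i'$ are $w_i$ and $w_{i+1}$.

Set $\psi(w_i)=\psi(w_i')=i$ for $0\le i\le k+1$. At every other point, set $\psi(w)=-\infty$ if $|w|<h$ and $\psi(w)=+\infty$ otherwise. This function is nondecreasing. Indeed, suppose that $w\prec\tilde w$, $\psi(w)>-\infty$ and $\psi(\tilde w)<+\infty$. Then $|w|=h-1$ and $|\tilde w|=h$, so $w=w_i'$ and $\tilde w\in\{w_i,w_{i+1}\}$ for some $i$.

*The partition.* Deleting a vertex from a long chordless cycle gives a chordless path $P$ in $\{0,1\}^k$ with $\Omega(2^k)$ edges. Define the nondecreasing function $\chi(u,w)=|u|+\psi(w)-k$. For $u\in P$, let
$$L(u)=\{(u,w):\chi(u,w)=0\},\qquad U(u)=\{(u,w):\chi(u,w)=1\}.$$
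Each of these sets consists of two adjacent points.

Form a bipartite graph on these sets by joining $L(u)$ to $U(u')$ when $u'=u$, or when $u'$ is a neighbor of $u$ on $P$ with $u\prec u'$. Joined sets are adjacent in the cube. In the first case use $w_i'\prec w_{i+1}$ with $i=k-|u|$, and in the second case keep $w$ fixed.

The graph is connected, and each edge moves at most one step along $P$. Take a shortest path in it between the $U$-sets of the two ends of $P$, and name its vertices $U_0,L_1,U_1,\dots,L_N,U_N$. Then $N=\Omega(2^k)=\Omega(2^s/s^2)$, and (b) holds. Put each remaining point of the cube in $H^-$ if $\chi\le0$, and in $H^+$ if $\chi\ge1$.

*Property (a).* Let $z=(u,w)\preceq z'=(u',\tilde w)$ with $z\notin H^-$ and $z'\notin H^+$. Then $0\le\chi(z)\le\chi(z')\le1$.

If the two values are equal, then $u=u'$. When the common value is 0, $z$ lies in some $L_j=L(u)$, and so does $z'$. When it is 1, $z'$ lies in some $U_j=U(u)$, and so does $z$.

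If the values differ, then $z\in L_j=L(u)$ and $z'\in U_{j'}=U(u')$, with $u\preceq u'$ and $|u'|-|u|\le1$. Since $P$ is chordless, these two sets are joined in the bipartite graph. Since a shortest path is chordless, $j'\in\{j-1,j\}$. □

We now build a risk table with $r=s+4$. Its parameters are:

- numbers $\kappa\in(0,1/4]$ and $\delta\in(0,1/8]$;
- bits $\xi_1,\dots,\xi_N$, one for each *stage*;
- *cut points* $0=j_0<j_1<\dots<j_M=N$.

The $l$-th *block* consists of the stages $j_{l-1}+1,\dots,j_l$. It is even or odd according to the sum of its bits.

Write a point of $\{0,1\}^r$ as $(z,e)$, where $z\in\{0,1\}^s$ and $e=(e^0,e^1)$ consists of two registers of two bits each. A register *holds 0* if it equals $10$ and *holds 1* if it equals $01$. It holds no value if it equals $00$ or $11$. Superscripts of registers are read modulo 2. Define $f(z,e)$ by the first rule that applies.

1. $f=\kappa$ if $z\in H^-$, and $f=1-\kappa$ if $z\in H^+$.
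2. $f=1-\kappa$ if some register equals $11$, or if $z\in U_j$ for a cut point $j$ and $e^j$ holds 1.
3. $f=1/2$ if $z\in U_j$ and $e^j$ holds a value.
4. If $z\in L_j$, $e^{j-1}$ holds $i$ and $e^j$ holds $i'$, then $f=1/2$ when $i\oplus i'=\xi_j$, and $f=1/2-\delta$ otherwise.
5. $f=\kappa$ in all other cases.

Choose $z_0\in U_0$ and $z_N\in U_N$. Put $e_*=(10,10)$, $\mathbf c=(z_0,e_*)$ and $\mathbf c^*=(z_N,e_*)$, so that $f(\mathbf c)=f(\mathbf c^*)=1/2$. Finally, set
$$g(1,1,\cdot)=1-\kappa,\qquad g(1,0,\cdot)=\tfrac12,\qquad g(0,1,\cdot)=f,\qquad g(0,0,\mathbf c')=\begin{cases}1/2,&\mathbf c'\succeq\mathbf c^*,\\ \kappa,&\text{otherwise.}\end{cases}\tag{5}$$

**Lemma 4.** *The function $g$ in (5) is a risk table. If all blocks are even, then $d_g(\mathbf b,\mathbf a)=0$. If all blocks are odd and $M\delta\le1/2-\kappa$, then $d_g(\mathbf b,\mathbf a)=M\delta$.*

*Proof.* *Monotonicity.* For $z\in U_j$, the sets $\{e:f=1-\kappa\}$ and $\{e:f\ge1/2\}$ are upward closed. For $z\in L_j$, the first of these sets is upward closed and contains every $e$ strictly above one covered by rule 4. So $f$ is nondecreasing in $e$.

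For monotonicity in $z$, Lemma 3(a) leaves only the comparison of $L_j$ with $U_{j-1}\cup U_j$. If a register equals $11$, both values are $1-\kappa$. If both registers hold values, then $f\le1/2$ on $L_j$ and $f\ge1/2$ on $U_{j-1}\cup U_j$. Otherwise $f=\kappa$ on $L_j$. Thus $f$ is nondecreasing. In particular $f\ge1/2$ above $\mathbf c^*$, so $g$ is nondecreasing.

*Rooms and doors.* The points with $\kappa<f<1-\kappa$ split into *rooms* and *doors*:
$$R(j,i)=U_j\times\{e:e^j\text{ holds }i,\ e^{j+1}\ne11\},$$
$$Q(j,i,i')=L_j\times\{e:e^{j-1}\text{ holds }i,\ e^j\text{ holds }i'\}.$$
The room $R(j,1)$ is absent when $j$ is a cut point. Each room or door is connected, and $f$ is constant on it.

Changing one bit of $e$ never leads from one of these sets to another. Hence, by Lemma 3, the door $Q(j,i,i')$ is adjacent to the rooms $R(j-1,i)$ and $R(j,i')$ when they are present, and there are no other adjacencies among these sets. Call a door *free* if $f=1/2$ on it.

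*Upper bound.* Start at $\mathbf b$, that is, in the room $R(0,0)$ of the slice $(0,1,\cdot)$. Move forward through free doors, except that at the last stage of each block we take the door into $R(j_l,0)$. That door is free if the block is even, and contributes ascent $\delta$ if it is odd. After reaching $(0,1,\mathbf c^*)$, move to $(0,0,\mathbf c^*)$, then to $(1,0,\mathbf c^*)$, and then to $\mathbf a$ within the slice $(1,0,\cdot)$. These moves have no ascent. This settles the even case and gives $d_g(\mathbf b,\mathbf a)\le M\delta$ in the odd case.

*Lower bound.* Let all blocks be odd. A path from $\mathbf b$ to $\mathbf a$ that meets the value $\kappa$ or $1-\kappa$ has ascent at least $1/2-\kappa\ge M\delta$.

Consider any other path. It first leaves the slice $(0,1,\cdot)$ by a step to some $(0,0,\mathbf c')$ with $\mathbf c'\succeq\mathbf c^*$. Since $f(\mathbf c')<1-\kappa$, Lemma 3(a) and rules 1 and 2 give $\mathbf c'\in U_N\times\{e_*\}\subseteq R(N,0)$. So the initial part of the path runs from $R(0,0)$ to $R(N,0)$ through rooms and doors.

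For each $l$, take the segment that ends at the first visit to $R(j_l,0)$ and starts at the last earlier visit to $R(j_{l-1},0)$. These $M$ segments share no steps, and the $l$-th uses only doors of block $l$. Label the room $R(j,i)$ of this block by
$$i\oplus\xi_{j_{l-1}+1}\oplus\dots\oplus\xi_j.$$
A free door joins rooms with equal labels. The segment starts at label 0 and ends at label 1, so it visits a door with $f=1/2-\delta$. It ends at the value $1/2$, so its ascent is at least $\delta$. The total ascent is therefore at least $M\delta$. □

### 5.2 SAMPLE COMPLEXITY

The data are $n$ independent copies of $(\mathbf X,Y)$. The causes have a known distribution $\lambda$ with full support and are independent of the outcome mechanism. This covers observational data, as well as randomized experiments whose design $\lambda$ is chosen with the record $\mathbf c$ in mind. The target $\tau$ depends only on the outcome mechanism, and hence not on $\lambda$.

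**Theorem 2.** *There is an absolute constant $K_1>0$ with the following property. For either problem of Definition 1 and all sufficiently large $p$, there is a record $\mathbf c$ such that, for every $\lambda$ and every $\epsilon\in(0,1)$, there are a number $\tau_0$ and finite families $\mathcal G_0,\mathcal G_1$ of risk tables with $g(\mathbf a)=1/2$ satisfying:*

*(a) the identified set of $\tau$ is $\{\tau_0\}$ for all $g\in\mathcal G_0$, and is $[\tau_0,\tau_0+\epsilon]$ for all $g\in\mathcal G_1$;*

*(b) if $n\le K_18^p/(p^8\epsilon^2)$, then the law of the sample averaged over $\mathcal G_0$ and the law averaged over $\mathcal G_1$ are within total variation distance $2^{-p}$.*

*Proof.* Apply Lemma 3 with $s=r-4\ge p-6$, so that $N=\Omega(2^p/p^2)$. Take $\mathbf c$ as in Section 5.1.

*The families.* Let $E_j$ be the set of cause vectors in which $\mathbf C$ lies in a door of stage $j$ and the intervened causes equal $0$ (ternary problem) or $(0,1)$ (swap problem). These sets are disjoint, so at least $N/2$ stages have $\lambda(E_j)\le2/N$.

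Put $M=\lfloor N/(2p)\rfloor$, and declare $Mp$ of these stages *active*. Choose the cut points so that each block contains exactly $p$ active stages. Set the bits of all other stages to 0, and let
$$\kappa=\frac{1-\epsilon}{4},\qquad\delta=\frac{\epsilon}{2M}.$$
For large $p$ we have $\delta\le1/8$. Also $M\delta=\epsilon/2\le1/2-\kappa$.

Let $\mathcal G_0$ consist of the tables (5) for all choices of active bits that make every block even. Let $\mathcal G_1$ consist of those that make every block odd. Lemma 4 and Corollary 1 give (a), with $\tau_0=0$ in the swap problem and $\tau_0=1-2\kappa$ in the ternary problem.

*One stage.* The law of $Y$ given $\mathbf X=\mathbf x$ depends on the bits only if $\mathbf x$ lies in some $E_j$, and then only on $\xi_j$. Changing $\xi_j$ exchanges the two laws
$$(\tfrac12,\tfrac12)\quad\text{and}\quad(\tfrac12+\delta,\tfrac12-\delta)$$
in the swap problem. In the ternary problem, no point of a door lies above $\mathbf c^*$, so the two laws are
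$$(\tfrac12,\tfrac12-\kappa,\kappa)\quad\text{and}\quad(\tfrac12+\delta,\tfrac12-\kappa-\delta,\kappa).$$
In each case two probabilities change by $\delta$, and they are at least $1/8$ under both laws. The Kullback–Leibler divergence in either direction is at most the $\chi^2$ divergence, which is at most $16\delta^2$.

Condition on the $n$ cause vectors, whose law is the same for all tables. Let $n_j$ of them lie in $E_j$, and let $P_j^0,P_j^1$ be the joint laws of the corresponding outcomes when $\xi_j=0,1$. Pinsker's inequality gives
$$\mathrm{TV}(P_j^0,P_j^1)\le(8\delta^2n_j)^{1/2}.$$

*One block.* We use the XOR identity of Sahai and Vadhan [2003]. If $J$ is the set of active stages in a block, the even mixture minus the odd mixture is
$$2^{1-p}\sum_{\xi\in\{0,1\}^J}(-1)^{|\xi|}\bigotimes_{j\in J}P_j^{\xi_j}=2^{1-p}\bigotimes_{j\in J}(P_j^0-P_j^1).$$
The total variation distance between these mixtures is therefore $\prod_{j\in J}\mathrm{TV}(P_j^0,P_j^1)$.

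*The whole sample.* Given the cause vectors, the blocks are independent under both averaged laws, and all remaining outcomes have the same law under both. So the conditional distance is at most the sum of the $M$ block distances. The counts $n_j$ are multinomial, and hence
$$\mathrm E\prod_{j\in J}n_j=n(n-1)\cdots(n-p+1)\prod_{j\in J}\lambda(E_j)\le(2n/N)^p.$$
Averaging over the cause vectors and applying Jensen's inequality bounds the total variation distance by
$$M\,(16n\delta^2/N)^{p/2}.$$
This is at most $M4^{-p}\le2^{-p}$ whenever
$$n\le\frac{N}{256\delta^2}=\frac{NM^2}{64\epsilon^2}.$$
Since $N=\Omega(2^p/p^2)$ and $M=\Omega(2^p/p^3)$, part (b) follows. □

Let $n^*(p,\epsilon,\lambda)$ be the least sample size with the following property. For every record $\mathbf c$, there is an estimator that, for every risk table with $g(\mathbf a)\ge1/2$, recovers both endpoints of the identified set within $\epsilon$ with probability at least $2/3$.

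**Theorem 3.** *There are absolute constants $K_2,K_3>0$ such that, for either problem, all sufficiently large $p$ and all $\epsilon\in(0,1/4]$,*
$$n^*(p,\epsilon,\lambda)\ge K_2\,\frac{8^p}{p^8\epsilon^2}\quad\text{for every }\lambda,\qquad n^*(p,\epsilon,\mathrm{uniform})\le K_3\,\frac{p\,8^p}{\epsilon^2}.$$

*Proof.* The lower bound is Le Cam's testing argument. Apply Theorem 2 with $3\epsilon$ in place of $\epsilon$. Comparing the estimated upper endpoint with $\tau_0+3\epsilon/2$ distinguishes $\mathcal G_0$ from $\mathcal G_1$ with both error probabilities at most $1/3$. This requires total variation distance at least $1/3$, so $n>K_18^p/(9p^8\epsilon^2)$.

For the upper bound, substitute the empirical table $\hat g$ into Corollary 1. Definition 2 applies even if $\hat g$ is not monotone. Suppose that $\|\hat g-g\|_\infty\le\eta\le1/4$. A path without repeated points has fewer than $2^{r+2}\le2^{p+1}$ steps, and the ascent of each step changes by at most $2\eta$. So $D$ changes by at most $2^{p+2}\eta$. Since $\hat g(\mathbf a)\ge1/4$, the endpoints change by $O(2^p\eta)$. It therefore suffices to take $\eta$ equal to a small constant times $\epsilon2^{-p}$.

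By the Chernoff bound, every cause vector occurs at least $n/2^{p+1}$ times, except with probability at most $2^p\exp(-n/2^{p+3})$. Given such counts, Hoeffding's inequality and a union bound give
$$\mathrm P(\|\hat g-g\|_\infty>\eta)\le2^{p+2}\exp(-n\eta^2/2^p).$$
Both failure probabilities are below $1/6$ once $n\ge K_3p8^p/\epsilon^2$, for a large enough $K_3$. □

The lower bound in Theorem 3 does not depend on exact ties. Mix each table of Theorem 2 with a strictly increasing table having value $1/2$ at $\mathbf a$. As the mixing weight tends to zero, the endpoints and the sample laws converge, so the same test proves the bound for strictly increasing tables.

Nor can the difficulty be avoided by asking only for an interval that covers the true effect.

**Corollary 2.** *Take $\mathbf c,\lambda,\epsilon$ and $n\le K_18^p/(p^8\epsilon^2)$ as in Theorem 2. Suppose that a confidence interval covers $\tau$ with probability at least $1-\alpha$ for every monotone outcome mechanism. Then there is a risk table at which $\tau$ is point identified, but the interval has length at least $\epsilon$ with probability at least $1-2\alpha-2^{-p}$.*

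*Proof.* Every table in $\mathcal G_1$ arises from a mechanism with $\tau=\tau_0+\epsilon$. So the interval contains $\tau_0+\epsilon$ with probability at least $1-\alpha$ on average over $\mathcal G_1$, and at least $1-\alpha-2^{-p}$ on average over $\mathcal G_0$. Under each table in $\mathcal G_0$, it also contains $\tau_0$ with probability at least $1-\alpha$. Hence, for some table in $\mathcal G_0$, it contains both points with the stated probability. □

### 5.3 COMPUTATIONAL COMPLEXITY

Corollary 1 computes the bounds in time polynomial in the size of the table. With many causes, one would instead specify a regression model, such as the logistic model with an interaction term simulated by Zhao et al. [2023]. Formula (1) then needs only two evaluations of the model.

Call $g$ a *cubic logistic table* if $g=\mathrm{logistic}(\ell)$, where $\ell$ is given as an integer constant plus a nonnegative integer combination of terms
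$$\prod_{i\in J}x_i\qquad\text{and}\qquad-\prod_{i\in J}(1-x_i),\qquad|J|\le3.$$
Such a table is automatically nondecreasing. In the ternary problem, it is a cumulative logit model with level-specific coefficients.

**Theorem 4.** *For either problem, given a cubic logistic table and a record $\mathbf c$, deciding whether $\tau$ is point identified is PSPACE-complete. For every fixed $\epsilon\in(0,1)$, it is PSPACE-hard even to distinguish point identification from an identified set of length at least $\epsilon$.*

*Proof.* By Corollary 1, point identification means that $\ell$ is monotone along some path from $\mathbf b$ to $\mathbf a$. Such a path can be guessed one point at a time in polynomial space. Membership follows because NPSPACE equals PSPACE [Savitch, 1970].

For hardness, we use the following problem, which is PSPACE-complete [Gopalan et al., 2009]. Given a 3-CNF formula and two satisfying assignments $\sigma,\sigma'$, decide whether $\sigma'$ can be reached from $\sigma$ by flipping one variable at a time while keeping the formula satisfied. We may assume that no clause contains both a variable and its negation.

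Besides $x_1$ and $x_2$, introduce a coordinate $x_l$ for each literal $l$. Encode an assignment by switching on its true literals, and let $\mathbf c,\mathbf c^*$ encode $\sigma,\sigma'$. Define
$$A=x_1x_2+\sum_{\text{variables }v}x_vx_{\neg v},$$
$$B=\sum_{\text{clauses }J}\ \prod_{l\in J}(1-x_l)+\sum_{l\text{ true in }\sigma'}(1-x_1)(1-x_2)(1-x_l).$$
Let $\ell=\beta(A-B)$, where the integer $\beta$ satisfies $2\,\mathrm{logistic}(\beta)-1\ge\epsilon$. The set $Z=\{A=B=0\}$ contains $\mathbf a$ and $\mathbf b$, and $g=1/2$ on it. We claim that $\mathbf b$ is connected to $\mathbf a$ within $Z$ if and only if $\sigma'$ is reachable from $\sigma$.

Suppose that $\sigma'$ is reachable. Simulate each flip by switching off the old literal and then switching on the new one. The intermediate point lies in $Z$, because a clause satisfied both before and after the flip contains a true literal of another variable. This leads from $\mathbf b$ to $(0,1,\mathbf c^*)$. Continue to $(0,0,\mathbf c^*)$ and $(1,0,\mathbf c^*)$, and then undo the flips to reach $\mathbf a$.

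Conversely, a path from $\mathbf b$ to $\mathbf a$ in $Z$ avoids $x_1=x_2=1$. It must therefore visit $x_1=x_2=0$, where every literal true in $\sigma'$ is on. Along the path, give each variable the value indicated by whichever of its literals was most recently on. This assignment starts at $\sigma$, changes in at most one variable per step, always satisfies the formula, and reaches $\sigma'$. The claim follows.

In the connected case $d_g(\mathbf b,\mathbf a)=0$, so $\tau$ is point identified. Otherwise every path from $\mathbf b$ to $\mathbf a$ has a first step out of $Z$. If that step raises a coordinate, then $B$ remains 0 and $A\ge1$. If it lowers a coordinate, then $A$ remains 0 and $B\ge1$. In both cases $|\ell|\ge\beta$ at the new point, so the path has ascent at least $\mathrm{logistic}(\beta)-1/2$. The identified set then has length $2D\ge\epsilon$. □

## 6 CONCLUDING REMARKS

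Given a complete record, the identification formulas for binary counterfactual means extend to explicit sharp bounds for finite ordinal variables. The extension loses the simplicity of (1). One additional outcome level, or one exchange of causes, raises the worst-case sample size under uniform causes from at most order $2^p$ to $8^p$, up to polynomial factors in $p$. It also makes the bounds PSPACE-hard to approximate for cubic logistic models.

These results are worst-case and asymptotic, and they concern the sharp bounds. Restricting the paths in (4), for instance to the individual's own stratum, gives valid bounds that are cheaper but may be much wider. A factor of $p^9$ remains between the two sides of Theorem 3. We have not treated adaptively chosen experiments, partial records or unordered categories.
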